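\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}^*}

\title{The Price of Few Threshold Changes\\ in Closest Sufficient Arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a cellular handover threshold can be modeled as a bandit problem: among $J$ Bernoulli arms with increasing means, play the lowest arm whose mean reaches a target. Li et al.\ (2020) obtain $\mathcal O(\log J\log T)$ regret over $T$ rounds with a policy that changes arms only about $\log_2J$ times. Noisy binary search turns this product into a sum when changes are unlimited. We determine what is possible under a hard cap on changes, for known gaps and large $T$. The product $\log J\log T$ is optimal up to a cap of $\log_2J+\log_2\log_2J+\mathcal O(1)$. With $k\ge1$ changes beyond $\log_2J+\log_2\log_2J$, the minimax regret has order $(1+k^{-1}\log J)\log T$. We also find the leading constant. If insufficient arms have mean at most $p$ and sufficient arms have mean at least $q$, then for every integer $1\le m\le\frac18\log_2J$, the smallest cap that permits regret $\big(m/\kl(p,q)+(m-1)/\kl(q,p)+o(1)\big)\ln T$ is
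\[
\Big(1+\frac1m\Big)\log_2J+\log_2m
\]
up to an absolute additive constant. The lower bounds hold for all adaptive, randomized policies.
\end{abstract}

\section{Introduction}

A base station starts a handover when a user's signal drops below a threshold. If the threshold is too low, fast-moving users lose their connection. If it is too high, they are handed over needlessly. \citet{li} model this choice as \emph{closest sufficient arm identification}, with $J$ ordered thresholds as arms and $T$ users as rounds. Their algorithm, $\epsilon$-Binary-Search-First, has $\mathcal O(\log J\log T)$ regret.

At first sight this bound is loose, since known noisy search algorithms give $\mathcal O(\log J+\log T)$ \citep{gp}. But $\epsilon$-Binary-Search-First has a second guarantee, which its authors do not analyze: whatever it observes, it reconfigures the base station only about $\log_2J$ times. We ask how far its regret can be improved while keeping a guarantee of this kind.

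We give two answers, both for known gaps and large horizons. The first concerns the order of the regret. The bound of Li et al.\ is optimal for their number of reconfigurations, and it stays optimal if $\log_2\log_2J$ more are allowed. After that, the regret falls in inverse proportion to the surplus until it reaches order $\log T$ (Theorem~\ref{thm:order}). The second concerns the coefficient of $\ln T$. For each coefficient in a natural sequence, we find the required number of reconfigurations up to an additive constant (Theorem~\ref{thm:budget}). In particular, matching the coefficient of an unrestricted learner takes $2\log_2J+\mathcal O(1)$ of them. With a cap of $\beta\log_2J$ and $J\to\infty$, the optimal coefficient is a step function of $\beta>1$, with jumps at $2,\frac32,\frac43,\dots$ (Theorem~\ref{thm:stairs}).

The lower bounds are the main contribution. We turn an arbitrary bandit policy into a strategy for a search game with lies, in which the questioner pays to make a lie expensive, and we prove a volume inequality for that game. A short algorithm, Search-Check-Repair, gives the matching upper bounds. The results are theoretical, and they concern only the threshold routine of Li et al., not their routine for ordering target cells.

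\section{Threshold Tuning Today}

$\epsilon$-Binary-Search-First runs a binary search, answers each comparison by pulling one arm many times, and then commits to an arm. Call a maximal run of rounds on one arm a \emph{phase}. The algorithm uses at most $\lfloor\log_2J\rfloor+2$ phases. It never revisits a comparison, so it makes every comparison reliable, at a cost of order $\log T$ pulls each.

\paragraph{Must every comparison be reliable?}
A learner could instead search quickly and check only the final answer with care. The check rarely fails, so the expected cost is small. When it does fail, however, the mistake may lie in the very first comparison, and the whole search must be repeated. The learner must therefore keep another $\log_2J$ phases in reserve.

\paragraph{Challenge: the reserve--regret tradeoff.}
A rare mistake cannot be ignored, because a learner that runs out of phases on a wrong arm loses almost all $T$ rounds. A smaller reserve thus forces more frequent checks. Table~\ref{tab:summary} shows the resulting tradeoff.

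\begin{table}[h]
\centering
\begin{tabular}{||l|l||}
\hline
\textbf{Cap on phases} & \textbf{Order of the minimax regret}\\
\hline
at most $\log_2J-1$ & $T$\\
from $\lceil\log_2J\rceil+1$ to $\log_2J+\log_2\log_2J+\mathcal O(1)$ & $\log J\log T$\\
$\log_2J+\log_2\log_2J+k$, with $1\le k\le\log_2J$ & $k^{-1}\log J\log T$\\
at least $2\log_2J$ & $\log T$\\
\hline
\end{tabular}
\caption{Regret under a hard cap, for a fixed known gap and $T$ large relative to $J$.}
\label{tab:summary}
\end{table}

\section{Problem Formulation}

There are $J\ge2$ Bernoulli arms, indexed by $[J]=\{1,\dots,J\}$, with unknown means $r_1\le\dots\le r_J$. The learner knows the horizon $T$ and a target $R\in(0,1)$ with $r_J\ge R$. The closest sufficient arm is $a^*=\min\{j:r_j\ge R\}$. Let $N_j$ be the number of pulls of arm $j$. Following \citet{li}, the regret is $T-\mathbb E[N_{a^*}]$.

From here on, $\log$ has base 2 and
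\[
n=\log J,\qquad \kl(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.
\]

\subsection{What Does the Learner Know?}

Li et al.\ tune their exploration length to the gaps of the instance. We likewise assume that the learner knows a class containing the instance. We use two classes.
\begin{itemize}
\item $\mathcal D_\delta$ contains the instances with $|r_j-R|\ge\delta$ for all $j$ and $|r_j-r_{a^*}|\ge2\delta$ for all $j\ne a^*$. These are the two kinds of gap that enter their analysis.
\item $\mathcal C(p,q)$, for $0<p<R\le q<1$, contains the instances with $r_j\le p$ for $j<a^*$ and $r_j\ge q$ for $j\ge a^*$. We use it for exact constants.
\end{itemize}
Note that $\mathcal D_\delta\subseteq\mathcal C(R-\delta,R+\delta)$. For $m\ge1$, define
\[
\rho_m=\frac m{\kl(p,q)}+\frac{m-1}{\kl(q,p)},\qquad \kappa=\frac1{\kl(p,q)}+\frac1{\kl(q,p)}.
\]

\subsection{How Often May the Threshold Change?}

An \emph{$S$-phase policy} changes arms at most $S-1$ times on every reward sequence. It may randomize, return to earlier arms, and decide after each reward whether to end the phase. We write $\Reg(\mathcal C,S,T)$ for the infimum, over $S$-phase policies, of the worst-case regret on a class $\mathcal C$. Our \textbf{objective} is to determine this quantity.

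\section{Algorithm}

Search-Check-Repair works on $\mathcal C(p,q)$ and takes an integer parameter $m\ge1$. Set
\[
d=\lceil n\rceil+1,\quad L=\lceil d/m\rceil,\quad \ell=\lceil\log m\rceil+2,\quad S_m=d+L+\ell+3,\quad h=\ln(S_m^2\ln T).
\]
The search has $d$ steps, divided into at most $m$ consecutive \emph{blocks} of $L$ steps. The last block may be shorter.

\subsection{When to Be Careful: Certified Answers}

To \emph{test} arm $j$, we run the sequential test of \citet{wald}. Start with $Z=0$ and pull arm $j$ repeatedly. Add $\ln\frac qp$ to $Z$ after a success and $\ln\frac{1-q}{1-p}$ after a failure. Answer 1 (``$j<a^*$'') once $Z\le-h_1$, and answer 0 (``$j\ge a^*$'') once $Z\ge h_0$. A test of the dummy arm $0$ answers 1 without any pull.

Normally $h_b=h$. To \emph{certify} the answer $b$ means to use $h_b=h+\ln T$ instead. The two answers can be certified separately. In every block after the first, we certify each answer until it has occurred in that block. Thus the first 0 and the first 1 of the block are reliable, and no extra phase is spent on them.

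\subsection{What to Ask: Codewords Without Long Runs}

A \emph{window} is a set of positions $\{iL+1,\dots,iL+\ell\}\subseteq[d]$ with $i\ge1$. There are at most $m-1$ windows. The fraction of words in $\{0,1\}^d$ that are constant on some window is therefore at most $(m-1)2^{1-\ell}\le1/2$. So we can choose words $c(1)<\dots<c(J)$, in lexicographic order, none of which is constant on a window.

For a word $v$ of length less than $d$, let $j(v)$ be the number of codewords smaller than the length-$d$ word $v10\cdots0$. The correct answer at arm $j(v)$ is 1 exactly when $c(a^*)\ge v10\cdots0$. If $v$ is a prefix of $c(a^*)$, this answer is the next bit of $c(a^*)$. After a mistake, all correct answers point back in the same direction, and a constant window soon reveals this.

\begin{algorithm}[h]
\caption{Search-Check-Repair}
\textbf{Input:} $J,T,p,q,m$
\begin{algorithmic}[1]
\State $v\gets$ the empty word
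\While{$|v|<d$ and $v$ is not constant on any completed window} \Comment{Search}
\State Test $j(v)$, certifying each answer not yet seen in the current block (none in block 1)
\State Append the answer to $v$
\EndWhile
\If{$v=c(y)$ for some arm $y$} \Comment{Check}
\State Test $y-1$ and then $y$, certifying both answers in both tests
\State If the answers are 1 and then 0, play $y$ until round $T$ and stop
\EndIf
\State Erase the last $\min\{L+\ell,|v|\}$ bits of $v$ \Comment{Repair}
\While{$|v|<d$}
\State Test $j(v)$, certifying both answers, and append the answer to $v$
\EndWhile
\State Play the arm with codeword $v$ (arm 1 if there is none) until round $T$
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We first state the guarantee of the algorithm, and then show that it is optimal.

\subsection{Search-Check-Repair}

Let $\gamma=\max\{\ln\frac qp,\ln\frac{1-p}{1-q}\}$.

\begin{theorem}\label{thm:alg}
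For $T\ge3$, Search-Check-Repair uses at most $S_m<n+n/m+\log m+10$ phases. On $\mathcal C(p,q)$ its regret is at most
\[
\rho_m\ln T+\kappa S_m\big(\ln(S_m^2\ln T)+\gamma+1\big)+1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The main point is that, unless a certified answer is wrong, the first mistake lies among the last $L+\ell$ answers when the search ends.

\subsection{The Optimal Order}

\begin{theorem}\label{thm:order}
Let $J\ge4$, $0<\delta\le\min\{R,1-R\}/6$ and $S\ge\lceil n\rceil+1$. Put $k=\max\{1,S-n-\log n\}$. There are constants $c,C>0$, depending only on $R$, such that
\[
c\Big(1+\frac nk\Big)\frac{\ln T}{\delta^2}\le\Reg(\mathcal D_\delta,S,T)\le C\Big(1+\frac nk\Big)\frac{\ln T}{\delta^2}.
\]
The lower bound holds for $T\ge(J/\delta)^{16}$ and the upper bound for $T\ge J^{\log n}$.
\end{theorem}

Hence, for such horizons, no policy with $\log J+\log\log J+\mathcal O(1)$ phases improves on the $\mathcal O(\delta^{-2}\log J\log T)$ bound of Li et al.\ by more than a constant factor.

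The proof is in Appendix~\ref{app:order}. Here is the idea. Once all randomness is fixed, a policy becomes a binary tree with fewer than $2^S$ nodes. An arm that has been contradicted by too few pulls may still be $a^*$, so the tree must keep a node for it below the current node. Suppose the policy gathers decisive evidence only $m$ times. Then the set of such arms typically grows to $2^{n/m}$ times the size of the current search interval before it is cut back. This happens $m$ times along each path, and each time it needs different nodes. So $2^S$ must be at least about $J\,m\,2^{n/m}$. For $m$ of order $n$, the factor $m$ accounts for the $\log\log J$ phases that bring no gain.

\subsection{The Optimal Constant}

The same count is accurate to within a constant number of phases.

\begin{theorem}\label{thm:budget}
Fix $p$, $q$, $J$ and an integer $m$ with $1\le m\le n/8$.
\begin{enumerate}
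\item[(a)] If $S\ge n+n/m+\log m+10$, then $\limsup_{T\to\infty}\Reg(\mathcal C(p,q),S,T)/\ln T\le\rho_m$.
\item[(b)] If $S\le n+n/m+\log m-8$, then $\liminf_{T\to\infty}\Reg(\mathcal C(p,q),S,T)/\ln T>\rho_m$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:two} below, even an unrestricted policy cannot beat the coefficient $\rho_1$. So the case $m=1$ says that the cap stops costing anything, to leading order, at $2\log J+\mathcal O(1)$ phases. Between consecutive budgets in Theorem~\ref{thm:budget}, extra phases are asymptotically useless.

\begin{theorem}\label{thm:stairs}
Fix $p$, $q$ and $\beta>1$ such that $1/(\beta-1)$ is not an integer. Let $m=\lceil1/(\beta-1)\rceil$ and $S=\lfloor\beta n\rfloor$. Then
\[
\lim_{J\to\infty}\liminf_{T\to\infty}\frac{\Reg(\mathcal C(p,q),S,T)}{\ln T}
=\lim_{J\to\infty}\limsup_{T\to\infty}\frac{\Reg(\mathcal C(p,q),S,T)}{\ln T}=\rho_m .
\]
\end{theorem}

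Both theorems are proved in Appendix~\ref{app:constant}. It matters that the cap is hard. With $m=1$, Search-Check-Repair attains $\rho_1$ and uses at most $\lceil n\rceil+5$ phases in expectation (Appendix~\ref{app:alg}).

\section{Related Work}

The problem and its regret are due to \citet{li}. \citet{varude} study the same target arm under a gap-weighted regret. They prove an asymptotic lower bound that depends only on the arms next to the target level. The term $\rho_1\ln T$ is the analogue here, and we claim no novelty for it. Monotone thresholding has also been studied as a pure exploration problem \citep{garivier,cheshire}. None of these works limits the number of switches.

Noisy binary search is well understood when queries may move freely \citep{bz,frpu,kk,gx}. For monotone coins and a fixed target level, \citet{gp} use $\mathcal O(\delta^{-2}(\log J+\log(1/\eta)))$ samples for failure probability $\eta$. Taking $\eta=1/T$ and committing gives the additive regret bound quoted in the introduction. Searching quickly and then verifying is a standard device \citep{yi,gx}, and \citet{frazier} run sequential tests inside a bisection. Our question is what verification costs when the number of query changes is capped.

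Hard switching budgets have been studied in pricing \citep{cheung}, in adversarial online learning \citep{at}, and in unstructured stochastic bandits, where \citet{slx} find phase transitions in the exponent of $T$. In our setting the arms are ordered and the budget is logarithmic in their number. The transitions appear in the coefficient of $\ln T$.

Our techniques are closest to those for searching with lies, surveyed by \citet{pelc}. Counting pairs of a target and a pattern of lies is the volume argument of \citet{berlekamp} and \citet{rivest}. The latter show that each of a fixed number of lies costs about $\log\log J$ extra comparisons. \citet{acd} allow lies with different costs, fixed in advance. In our game the questioner chooses each cost and pays it when the answer is true. Reserving long runs as an error signal comes from feedback coding, namely the repetition strategies of \citet{schalkwijk} and the rubber method of \citet{adl}. To our knowledge, the reduction in Lemma~\ref{lem:robust}, the inequality in Lemma~\ref{lem:volume} and the resulting tradeoffs are new.

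\section{Conclusion}

For known gaps and long horizons, the $\log J\log T$ regret of $\epsilon$-Binary-Search-First is the necessary price of changing the threshold so rarely. Lowering the coefficient of $\ln T$ to $\rho_m$, for $m\le\frac18\log J$, takes $(1+1/m)\log J+\log m+\mathcal O(1)$ phases. We have not optimized the constants or the conditions on $T$, and the tradeoff bounds are not informative at the scale of the experiments of Li et al.\ ($J=81$, $T=25000$). Short horizons and unknown gaps are left open.

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We analyze the algorithm as if every test ran to completion. Stopping at round $T$ can only reduce the number of phases and of suboptimal pulls.

\begin{lemma}\label{lem:correct}
If no certified answer is wrong, the algorithm commits to $a^*$. If no answer at all is wrong, it does so without entering Repair.
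\end{lemma}

\begin{proof}
If Search makes no mistake, then $v$ remains a prefix of $c(a^*)$. No window is constant, Search ends with $v=c(a^*)$, and Check accepts.

Otherwise, let the first wrong answer of Search be $b$, given in block $i$. If $b=1$, then $c(a^*)$ is smaller than every extension of the current word. If $b=0$, it is larger than every extension. In both cases $b$ is the wrong answer at every later step of Search. The first $b$ in a later block would be certified and wrong, so all answers after block $i$ equal $1-b$. Hence Search ends at a step $t\le iL+\ell$: either $d<iL+\ell$, or the window starting at $iL+1$ would be constant. The first $(i-1)L\ge t-L-\ell$ answers are correct.

Check answers correctly, so it can accept only $a^*$. If it does not accept, Repair starts from a prefix of $c(a^*)$ and completes it correctly.
\end{proof}

We now prove the theorem. If Search ends at step $t$, then Check makes at most 2 tests and Repair at most $d-t+L+\ell$. With the final commitment, this gives at most $S_m$ phases. The bound on $S_m$ follows from $d<n+2$, $L\le(d-1)/m+1<n/m+2$ and $\ell<\log m+3$.

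Consider one test, conditionally on the past. If $r_j\le p$, then $e^Z$ is a supermartingale, so the wrong answer 0 has probability at most $e^{-h_0}$. The drift of $Z$ is at most $-\kl(p,q)$ and its final value is at least $-h_1-\gamma$. By Wald's identity, the expected length is at most $(h_1+\gamma)/\kl(p,q)$. Symmetrically, if $r_j\ge q$, the wrong answer 1 has probability at most $e^{-h_1}$, and the expected length is at most $(h_0+\gamma)/\kl(q,p)$.

Let $E$ be the event that some answer is wrong. Then $\mathbb P[E]\le S_me^{-h}=1/(S_m\ln T)$. Likewise, some certified answer is wrong with probability at most $1/T$. By Lemma~\ref{lem:correct}, the final commitment contributes at most 1 to the regret.

Let $\tau_i$ be the above bound on the expected length of the $i$th test, with $\tau_i=0$ if that test does not occur or is at arm $0$ or $a^*$. The tests contribute at most $\mathbb E\sum_i\tau_i$. The term $\ln T$ enters $\tau_i$ only if the correct answer is certified. Outside $E$, this happens at most $m-1$ times for each answer during Search. Check adds one test with answer 1, and its other test is at $a^*$. Therefore
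\[
\sum_i\tau_i\le\kappa S_m(h+\gamma)+(\rho_m+\kappa S_m\mathbf 1_E)\ln T .
\]
Taking expectations proves the theorem. \qed

Outside $E$ the algorithm uses at most $d+3$ phases. So the expected number of phases is at most $d+3+S_m\mathbb P[E]\le\lceil n\rceil+5$.

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

We first turn a policy into a tree, then prove an inequality for such trees, and finally deduce the theorem.

\subsection{From a Policy to a Tree}

Fix $0<p<q<1$ and $u\in[p,q]$. For $y\in[J]$, let $\nu_y$ be the instance in which the arms below $y$ have mean $p$, arm $y$ has mean $u$, and the arms above $y$ have mean $q$. Fix an $S$-phase policy and a number $G$ such that $T-\mathbb E_{\nu_y}[N_y]\le G$ for every $y$.

Draw the policy's random seed and independent uniform variables $U_1,\dots,U_T$ on $[0,1]$. To \emph{serve} round $t$ with mean $r$ is to give the reward $\mathbf 1\{U_t\le r\}$. Given these draws, we define a rooted binary tree. For a word $v$, run the policy and serve its $i$th phase with mean $p$ if $v_i=1$ and with mean $q$ if $v_i=0$, whichever arm it pulls. The word $v$ is a \emph{node} if phase $|v|+1$ begins by round $T$. The \emph{label} $j(v)$ is the arm of that phase. The \emph{weight} $w(v)$ is the length of that phase when it is served with mean $p$. We call $v\to v1$ a 1-edge, of weight $w(v)$, and $v\to v0$ a 0-edge. Every node has $|v|\le S-1$.

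The \emph{search for $x$} from a node proceeds as follows. At node $z$, it stops if $j(z)=x$, moves to $z1$ if $j(z)<x$, and moves to $z0$ if $j(z)>x$. It \emph{fails} if it leaves the tree. Suppose that, in some instance, all arms below $x$ have mean $p$ and all arms above $x$ have mean $q$. Then the policy follows the search for $x$ from the root until it first pulls $x$. Since there are fewer than $2^S$ labels, averaging over the $\nu_y$ already gives $G\ge T/2$ when $S\le n-1$. This is the first row of Table~\ref{tab:summary}.

An edge $z\to z1$ is \emph{false for $x$} if $j(z)\ge x$. An edge $z\to z0$ is false for $x$ if $j(z)\le x$. Fix an integer $B\ge0$. Arm $x$ is \emph{plausible} at node $v$ if, on the path from the root to $v$, all edges false for $x$ are 1-edges and their total weight is at most $B$. The tree is \emph{$B$-robust} if the search for $x$ from $v$ succeeds whenever $x$ is plausible at $v$.

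For $\alpha>1$, let
\[
D_\alpha=\frac1{\alpha-1}\ln\big(p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\big)
\]
be the R\'enyi divergence. It decreases to $\kl(p,q)$ as $\alpha\downarrow1$.

\begin{lemma}\label{lem:robust}
If $B\le T/2$ and $\alpha>1$, then the tree fails to be $B$-robust with probability at most
\[
2^SJ\,\big(2Ge^{BD_\alpha}/T\big)^{1-1/\alpha}.
\]
\end{lemma}

\begin{proof}
Fix an arm $x$ and a word $v$ of length less than $S$. Let $F$ be the event that $v$ is a node, $x$ is plausible at $v$, and the search for $x$ from $v$ fails. Define an environment $\nu'$ that agrees with $\nu_x$ except as follows. Among the pulls of arms $\ge x$ made in phases $i\le|v|$ with $v_i=1$, the first $B$ are \emph{altered}: they are served with mean $p$.

Run the policy in $\nu'$ with the same seed and the same $U_t$. On $F$, induction over the phases shows that the run follows the path to $v$, because the $B$ alterations cover all false edges. It then follows the failed search for $x$ until round $T$. Every pull of $x$ in this run is altered, so $N_x\le B$. Hence $\mathbb P[F]\le\mathbb P_{\nu'}[N_x\le B]$.

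Let $\Lambda$ be the likelihood ratio of the history under $\nu'$ relative to $\nu_x$. Only altered pulls contribute to $\Lambda$, and whether a pull is altered is determined before its reward is drawn. Under $\nu_x$, the factor from an altered pull has conditional $\alpha$th moment
\[
p^\alpha r^{1-\alpha}+(1-p)^\alpha(1-r)^{1-\alpha},\qquad r\in\{u,q\}.
\]
This expression is convex in $r$ and minimized at $r=p$, so it is at most $e^{(\alpha-1)D_\alpha}$. There are at most $B$ altered pulls, so $\mathbb E_{\nu_x}[\Lambda^\alpha]\le e^{(\alpha-1)BD_\alpha}$. Markov's inequality gives $\mathbb P_{\nu_x}[N_x\le B]\le2G/T$. By H\"older's inequality,
\[
\mathbb P_{\nu'}[N_x\le B]=\mathbb E_{\nu_x}\big[\Lambda\mathbf 1\{N_x\le B\}\big]\le\big(e^{BD_\alpha}\cdot2G/T\big)^{1-1/\alpha}.
\]
A union bound over the fewer than $2^SJ$ pairs $(v,x)$ completes the proof.
\end{proof}

\subsection{A Volume Inequality}

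Fix a $B$-robust tree. Every arm $y$ is plausible at the root, so its search from the root stops at a node $\pi(y)$. Call the path from the root to $\pi(y)$ the \emph{path of $y$}.

We divide each path from the root into \emph{epochs}. Write $\bar v$ for the first node of the epoch containing $v$. The first epoch starts at the root. A node $v$ is \emph{critical} if $w(v)$ plus the total weight of the 1-edges from $\bar v$ to $v$ exceeds $B$. The 1-edge out of a critical node $v$ is a \emph{closing edge}, and a new epoch starts at $v1$. Along every other edge the epoch continues. Thus the 1-edges from $\bar v$ to $v$ always have total weight at most $B$.

Let $M_y$ be the number of closing edges on the path of $y$, and let $M=\frac1J\sum_yM_y$. Weights are integers, so
\begin{equation}\label{eq:cost}
\text{the 1-edges on the path of $y$ have total weight at least }(B+1)M_y .
\end{equation}

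On the path from the root to $v$, let $\lambda(v)$ be the largest label of a node left by a 1-edge ($0$ if none). Let $\mu(v)$ be the smallest label of a node left by a 0-edge ($J+1$ if none). The path of $y$ contains $v$ exactly when $\lambda(v)<y<\mu(v)$. Define
\[
X(v)=\{x\in[J]:\lambda(\bar v)<x<\mu(v)\},\qquad A(v)=|X(v)|.
\]
For $x\in X(v)$, every edge above $v$ that is false for $x$ is a 1-edge between $\bar v$ and $v$. So $x$ is plausible at $v$, and by robustness it is a label in the subtree of $v$. Hence
\begin{equation}\label{eq:local}
A(v)\le2^{S-|v|}.
\end{equation}

Let $v_i\to v_i1$, for $i=1,\dots,M_y$, be the closing edges on the path of $y$, in order. Put $\lambda_0=0$ and $\lambda_i=\lambda(v_i1)$. Then $y-\lambda_{i-1}\le A(v_i)$ and $y-\lambda_{M_y}\le A(\pi(y))$. Telescoping gives
\begin{equation}\label{eq:tele}
y=(y-\lambda_{M_y})\prod_{i=1}^{M_y}\frac{y-\lambda_{i-1}}{y-\lambda_i}\le A(\pi(y))\prod_{i=1}^{M_y}\frac{A(v_i)}{y-\lambda(v_i1)} .
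\end{equation}

\begin{lemma}\label{lem:volume}
Let $m$ be a real number with $1\le m\le n/7$. If $S\le n+n/m+\log m-7$, then every $B$-robust tree has $M>m-1$.
\end{lemma}

\begin{proof}
For a critical node $v$, let $b(v)$ be the number of arms whose path uses the edge $v\to v1$. Let $\sigma(v)$ be the number of critical nodes that precede $v$ in its epoch. Let $K$ be the set of critical nodes with $b(v)\ge1$, so that $\sum_{v\in K}b(v)=JM$. Put $H=\sum_y|\pi(y)|$. We prove three inequalities and combine them.

\emph{Step 1: the progress made in the epochs.}
For $v\in K$, the arms using $v\to v1$ are $\lambda(v1)+1,\dots,\lambda(v1)+b(v)$. Take logarithms in \eqref{eq:tele} and sum over $y$. Using \eqref{eq:local} at $\pi(y)$ and the bound $t!\ge(t/e)^t$, we get
\begin{equation}\label{eq:one}
J(n-\log e)\le JS-H+\sum_{v\in K}b(v)\log\frac{eA(v)}{b(v)} .
\end{equation}

\emph{Step 2: passing many critical nodes wastes depth.}
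At a critical node, give the 0-edge length $l_0=1/2$ and the 1-edge length $l_1=2$. At any other node, take $l_0=l_1=1$. In both cases $2^{-l_0}+2^{-l_1}\le1$ and $l_0+l_1\le5/2$.

Suppose that the paths of $g$ arms contain a node $v$, and that their parts below $v$ have total length $W$. We claim that
\[
(g+1)\log(g+1)\le W+\tfrac52g .
\]
This is trivial if $g=0$, and we argue by induction from the leaves. If no path stops at $v$, then $j(v)$ lies outside the interval $(\lambda(v),\mu(v))$. All $g$ paths go to the same child, and the claim is inherited. Otherwise exactly one path stops at $v$, and the counts at the children satisfy $(g_0+1)+(g_1+1)=g+1$. Gibbs' inequality and the induction hypothesis give
\[
(g+1)\log(g+1)\le\sum_{i=0,1}(g_i+1)\big(\log(g_i+1)+l_i\big)\le W+\tfrac52(g-1)+l_0+l_1,
\]
which proves the claim.

The path of $y$ leaves at least $\sum_i\sigma(v_i)$ critical nodes by a 0-edge, and exactly $M_y$ by a 1-edge. So its length is at most $|\pi(y)|+\sum_i(1-\sigma(v_i)/2)$. The claim at the root yields
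\begin{equation}\label{eq:two}
J\big(n-\tfrac52\big)\le H+\sum_{v\in K}b(v)\Big(1-\frac{\sigma(v)}2\Big).
\end{equation}

\emph{Step 3: different epochs need different nodes.}
Fix an integer $i\ge0$. We count the pairs $(v,x)$ with $v\in K$, $\sigma(v)=i$ and $x\in X(v)$.

If no edge above $v$ is false for $x$, then $v$ lies on the path of $x$. That path meets $M_x+1$ epochs, each with at most one critical node having $\sigma=i$. So there are at most $J(M+1)$ such pairs.

Map each remaining pair to the node $z$ at which the search for $x$ from $v$ stops. This map is injective. Indeed, $z$ determines $x=j(z)$. The first edge above $z$ that is false for $x$ lies between $\bar v$ and $v$, so its epoch determines $\bar v$. Then $v$ is the $(i+1)$st critical node on the path from $\bar v$ to $z$. Moreover, $z$ is none of the $J$ nodes $\pi(y)$, because the path to $z$ contains an edge that is false for $j(z)$. So there are at most $2^S-J$ remaining pairs.

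Thus $\sum_{v\in K:\sigma(v)=i}A(v)\le2^S+JM$ for each $i$. Multiplying by $2^{-i/2}$ and summing gives
\begin{equation}\label{eq:three}
\sum_{v\in K}A(v)2^{-\sigma(v)/2}\le(2+\sqrt2)(2^S+JM).
\end{equation}

\emph{Step 4: combining the bounds.}
Put $s=S-n$. Add \eqref{eq:one} and \eqref{eq:two}, so that $H$ cancels, and use $\log e+\frac52<4$. Then apply the log-sum inequality, \eqref{eq:three} and $2e(2+\sqrt2)<19$:
\[
n-s-4\le\frac1J\sum_{v\in K}b(v)\log\frac{2eA(v)2^{-\sigma(v)/2}}{b(v)}\le M\log\Big(19\Big(1+\frac{2^s}M\Big)\Big).
\]
The right side is read as $0$ when $M=0$, and it is increasing in $M$.

Suppose that $M\le m-1$, and put $\zeta=1+2^s/m$. If $m>1$, then $1+\frac{2^s}{m-1}\le\frac m{m-1}\zeta$ and $(m-1)\log\frac m{m-1}\le\log e$. So the right side is at most $(m-1)\log(19\zeta)+\log e$, a bound that also holds if $m=1$. In addition, $s\le\log\zeta+\log m\le\log\zeta+(m-1)\log e$. Therefore
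\[
n\le m\log\zeta+(m-1)\log(19e)+4+\log e<m(\log\zeta+6).
\]
But the hypotheses give $\zeta\le1+2^{n/m-7}\le2^{n/m-6}$, a contradiction.
\end{proof}

\subsection{Completing the Proof}

We also need a standard two-instance bound, which holds for any number of phases.

\begin{lemma}\label{lem:two}
Suppose that two instances differ only at arm $z$, whose mean is $r$ in the first and $r'$ in the second, and that $z=a^*$ only in the second. If a policy has regret at most $G$ on both, then in the first instance $\mathbb E[N_z]\ge\ln(T/(8G))/\kl(r,r')$.
\end{lemma}

\begin{proof}
The divergence between the two laws of the history is $\mathbb E[N_z]\kl(r,r')$. The Bretagnolle--Huber inequality \citep[Theorem 14.2 and Lemma 15.1]{ls} gives
\[
\mathbb P_1[N_z>T/2]+\mathbb P_2[N_z\le T/2]\ge\tfrac12e^{-\mathbb E[N_z]\kl(r,r')}.
\]
Each probability on the left is at most $2G/T$ by Markov's inequality.
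\end{proof}

We now prove Theorem~\ref{thm:order}. Implied constants depend only on $R$.

\paragraph{Lower bound.}
Let $G$ be the worst-case regret of an $S$-phase policy on $\mathcal D_\delta$. If $G>T^{1/4}$, we are done, because $T^{1/8}\ge(J/\delta)^2$ and $T^{1/8}\ge\frac18\ln T$. So assume $G\le T^{1/4}$.

Apply Lemma~\ref{lem:two} to the two instances $(R\mp\delta,R+3\delta,R+5\delta,\dots,R+5\delta)$, both in $\mathcal D_\delta$. It gives $G=\Omega(\delta^{-2}\ln T)$. Put $m=n/(2k+14)$, so that $m\ge n/(16k)$. If $m<2$, then $n/k<32$ and this bound suffices.

Suppose $m\ge2$. Since $\log(2k+14)\le k+7$,
\[
S\le n+\log n+k\le n+n/m+\log m-7\le2n .
\]
Take $(p,u,q)=(R-\delta,R+\delta,R+3\delta)$. Each $\nu_y$ lies in $\mathcal D_\delta$ and has $a^*=y$. Also $32\delta^2\le D_2\le16\delta^2/(q(1-q))$. Let $B=\lfloor\ln T/(4D_2)\rfloor$, which is at most $T/2$. By Lemma~\ref{lem:robust} with $\alpha=2$, the tree fails to be $B$-robust with probability at most $\sqrt2J^3T^{-1/4}\le1/2$.

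Under $\nu_y$, the weights of the 1-edges on the path of $y$ count pulls of arms below $y$. Averaging over $y$ and using \eqref{eq:cost} and Lemma~\ref{lem:volume},
\[
G\ge\tfrac12(B+1)(m-1)\ge\frac{m\ln T}{16D_2}=\Omega\Big(\frac{n\ln T}{k\delta^2}\Big).
\]

\paragraph{Upper bound.}
If $k<20$, use plain binary search with $\lceil n\rceil$ comparisons and then commit. Answer each comparison by comparing the mean of $\lceil\delta^{-2}\ln(nT)\rceil$ pulls with $R$. By Hoeffding's inequality, each answer is wrong with probability at most $(nT)^{-2}$. So the regret is $\mathcal O(n\delta^{-2}\ln T)$, with at most $\lceil n\rceil+1$ phases.

If $k\ge20$, use Theorem~\ref{thm:alg} with $p=R-\delta$, $q=R+\delta$ and $m=\lceil2n/k\rceil\le n$. Then $S_m<n+k/2+\log n+10\le S$. We have $\kappa=\mathcal O(\delta^{-2})$, $\rho_m\le m\kappa$, $\gamma\le1$ and $S_m=\mathcal O(n)$. The condition on $T$ says that $n\ln n\le\ln T$. It also gives $n\ln\ln T=n\ln n+n\ln\frac{\ln T}n\le2\ln T$. Hence the regret is $\mathcal O(m\delta^{-2}\ln T)$, as required. \qed

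\section{Proofs of Theorems~\ref{thm:budget} and~\ref{thm:stairs}}\label{app:constant}

Both lower bounds use the following lemma.

\begin{lemma}\label{lem:transfer}
Fix $J$ and $S$. Suppose that $M\ge M_0$ for every $B$ and every $B$-robust tree. Then
\[
\liminf_{T\to\infty}\frac{\Reg(\mathcal C(p,q),S,T)}{\ln T}\ge\frac{M_0+1-S/J}{\kl(p,q)}+\frac{M_0}{\kl(q,p)} .
\]
\end{lemma}

\begin{proof}
It suffices to consider a sequence of horizons and $S$-phase policies with worst-case regret $G=\mathcal O(\ln T)$. Take $u=q$, so that $\nu_y\in\mathcal C(p,q)$ with $a^*=y$. Fix $\eta\in(0,1)$. Let $B=\lfloor(1-\eta)\ln T/\kl(p,q)\rfloor$, and choose $\alpha>1$ with $(1-\eta)D_\alpha<\kl(p,q)$. By Lemma~\ref{lem:robust}, the tree is $B$-robust with probability $1-o(1)$. We bound the expected number of pulls in three disjoint groups of arms under $\nu_y$, averaged over $y\in[J]$.

\emph{Arms below $y-1$.} For $y\ge2$, the arms below $y-1$ have mean $p$ and the arms above $y-1$ have mean $q$. So on a robust tree the run begins with the path of $y-1$. By \eqref{eq:cost}, it pulls arms below $y-1$ at least $(B+1)M_{y-1}$ times. Since $M_J\le S-1$, this group contributes at least
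\[
\Big(M_0-\frac{S-1}J-o(1)\Big)\frac{(1-\eta)\ln T}{\kl(p,q)} .
\]

\emph{Arm $y-1$.} For $y\ge2$, the instances $\nu_y$ and $\nu_{y-1}$ differ only at this arm. By Lemma~\ref{lem:two}, it contributes at least $(1-1/J-o(1))\ln T/\kl(p,q)$.

\emph{Arms above $y$.} Reverse the order of the arms and complement the rewards. The instances become the family of Appendix~\ref{app:order} with $(p,u,q)$ replaced by $(1-q,1-q,1-p)$, and the bound $G$ is unchanged. Note that $\kl(1-q,1-p)=\kl(q,p)$. Choose $B$ and $\alpha$ as above for this divergence, and apply Lemma~\ref{lem:robust} to the reflected policy. In each reflected instance the run begins with the path of the reflected arm $J+1-y$. By \eqref{eq:cost}, this group contributes at least $(M_0-o(1))(1-\eta)\ln T/\kl(q,p)$.

The sum of the three contributions is at most $G$. Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
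Part (a) follows from Theorem~\ref{thm:alg}. For (b), note that $n\ge8$ and put $m'=m+1/n$. Then $m'\le n/7$ and $n/m-n/m'=1/(mm')\le1$. So $S\le n+n/m'+\log m'-7$. By Lemma~\ref{lem:volume}, we may take $M_0=m-1+1/n$ in Lemma~\ref{lem:transfer}. Since $S\le2n$ and $2n^2<2^n$, we have $S/J<1/n$. The resulting bound is strictly greater than $\rho_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Since $\beta>1+1/m$, we have $S\ge S_m$ for large $J$, and Theorem~\ref{thm:alg} gives the upper bound. For $m=1$, the lower bound is Lemma~\ref{lem:transfer} with $M_0=0$.

For $m\ge2$, choose $\theta$ with $\beta-1<\theta<1/(m-1)$, and fix any robust tree. Call an arm $y$ \emph{exceptional} if one of the $M_y+1$ factors on the right of \eqref{eq:tele} is at least $J^\theta$. A node $v$ supplies such a factor of the form $A(v)/(y-\lambda(v1))$ to at most $A(v)J^{-\theta}$ arms. It supplies such a factor of the form $A(\pi(y))$ to at most one arm, and only if $A(v)J^{-\theta}\ge1$. By \eqref{eq:local}, $\sum_vA(v)\le S2^S$. So at most $2S2^SJ^{-\theta}$ arms are exceptional.

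If $y$ is not exceptional and $M_y\le m-2$, then \eqref{eq:tele} gives $y<J^{(m-1)\theta}$. Hence
\[
M\ge(m-1)\big(1-2SJ^{\beta-1-\theta}-J^{(m-1)\theta-1}\big).
\]
The right side depends neither on the tree nor on $B$, and it tends to $m-1$ as $J\to\infty$. Since $S/J\to0$, Lemma~\ref{lem:transfer} gives the lower bound $\rho_m$.
\end{proof}

\end{document}
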